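# From Noisy Iterations to the Round Complexity of Locally Private Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Private federated algorithms train linear models through many rounds of noisy updates. We study how many rounds are necessary when each user holds one labeled example. Existing lower bounds either restrict the messages to local information such as gradients, or stop at one round. We prove that a locally differentially private protocol needs $\Omega(\gamma^{-2/3})$ rounds to find a linear classifier for data of margin $\gamma$ with the optimal $n^{-1/2}$ dependence of the error on the number $n$ of users. A noisy proximal iteration matches this bound up to logarithmic factors. The same exponent holds for logistic regression. Every polynomial rate in $n$ still requires polynomially many rounds. With a convex regularizer, the excess hinge risk after $K$ rounds can be as large as $K^{-4}/\mathrm{polylog}(nK)$. The lower bounds allow arbitrary messages, stateful users and approximate privacy. They answer a question of Dagan and Feldman for convex optimization of linear models and for learners that output a linear classifier.

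## 1 Introduction

Algorithms for learning with differential privacy (DP) and without a trusted curator are usually iterative. A server broadcasts a model, the users return perturbed updates, and the process repeats. Cyffers, Bellet and Basu (2023) unified several such methods as noisy fixed-point iterations. Their framework includes private gradient descent and a private ADMM, whose users solve proximal subproblems and keep a dual variable between rounds. Each round requires a synchronization of the network, so it matters how far richer local computation can shorten the iteration.

We study this question for linear models. Least squares needs only one round, since its objective is determined by second moments. For large-margin classification, Dagan and Feldman (2020) showed that one round requires exponentially many users. They asked whether a small number of rounds suffices for linear classification and convex optimization. To our knowledge, no lower bound for linear models was known against unrestricted protocols with two rounds.

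Our main result determines the number of rounds at the optimal statistical rate. To output a linear classifier with error $\mathrm{poly}(p,1/\gamma,\ln n)/\sqrt n$ on data of margin $\gamma$ in dimension $p$,
$$\widetilde\Theta\big(\gamma^{-2/3}\big)\ \text{rounds are necessary and sufficient.}$$
For logistic regression over a ball of radius $D$, the answer is $\widetilde\Theta(D^{2/3})$. Settling for a slower rate $n^{-\nu}$ still costs $\gamma^{-\beta}$ rounds for every $\beta<2\nu/(1+\nu)$. Polynomial sample complexity is therefore incompatible with polylogarithmically many rounds. For regularized linear models, we prove a polynomial bound on the number of rounds that persists with superpolynomially many users.

These lower bounds follow from one general theorem. The data distribution encodes a chain of secrets, and each link of the chain looks like noise until one of its ends is known. We show that a private protocol advances by at most one link per round. We then realize such chains with single labeled examples, in such a way that any accurate linear model depends on the last secret.

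## 2 Related Work

**Interaction in local privacy.** Kasiviswanathan et al. (2011) separated one round from two on a parity-based problem. Smith et al. (2017) raised the question for convex optimization. Daniely and Feldman (2019) and Dagan and Feldman (2020) proved one-round lower bounds for linear classification. The latter is the closest work to ours. For one round it is stronger, as it covers constant error and arbitrary output hypotheses. Protocols that revisit users can be much more powerful than those that do not (Joseph et al., 2019), so we treat them directly.

**Restricted messages.** Multi-round lower bounds are known for local oracles (Diakonikolas and Guzmán, 2019; Bubeck et al., 2019) and under span assumptions (Arjevani and Shamir, 2015). Gao et al. (2024) explain why bounds of the second kind do not settle the private case. Our chain of constraints is of the type used in this literature. The exponent $2/3$ occurs in oracle lower bounds of Carmon et al. (2020) and Kornowski and Shamir (2025). Those bounds restrict how the data are accessed, whereas our users may compute any function of their example.

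**Techniques.** Hiding a direction by matching moments is standard for statistical queries (Diakonikolas et al., 2017). Dagan and Feldman (2020) apply it to biased product measures on the cube, as we do. Our treatment of secure aggregation uses a hybrid argument in the style of Cheu and Ullman (2021). Our upper bound adapts the ball acceleration of Carmon et al. (2020), which builds on Monteiro and Svaiter (2013) and already gives the exponent $2/3$ for non-private logistic regression. What we add there is a version whose error is linear in the noise level.

## 3 Background

### 3.1 Linear Models

A record is a pair $(a,b)$ with $a\in\mathbb R^p$, $\|a\|\le1$ and $b\in\{\pm1\}$. All our objectives depend on it through $z=ba$. A user holding $z$ can draw a uniform sign $b$ and act as if it held $(bz,b)$, so we identify records with $z$. For a distribution $P$ and a loss $\ell$, let
$$\mathrm{err}(w)=P(\langle w,z\rangle\le0),\qquad F(w)=\mathbb E_{z\sim P}\,\ell(\langle w,z\rangle).$$
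The *excess risk* of $w$ over a closed convex set $\mathcal W$ is $F(w)-\min_{\mathcal W}F$. We call $P$ *$\gamma$-separable* if some unit vector $w^*$ satisfies $\langle w^*,z\rangle\ge\gamma$ almost surely. We write $Pf$ for $\mathbb E_{z\sim P}f(z)$.

### 3.2 Private Federated Protocols

There are $n$ users, whose records are drawn independently from $P$. In each of $K$ rounds, the server broadcasts a message and the users reply simultaneously. A reply may be empty. It may depend arbitrarily on the user's record, its private coins and memory, and the public transcript. At the end, the server outputs $\hat w\in\mathbb R^p$.

**Definition 1 (Local DP).** A protocol is *$(\varepsilon,\delta)$-LDP* if $\Pr_{\mathcal D}(E)\le e^\varepsilon\Pr_{\mathcal D'}(E)+\delta$ for every set $E$ of transcripts and all datasets $\mathcal D,\mathcal D'$ that differ in one record.

We also consider *$(\varepsilon,\delta)$-aggregation protocols*. Here the users are split in advance into $K$ disjoint cohorts. In round $t$, the server chooses a vector-valued map $\varphi_t$ and the law of an independent noise $G_t$. It observes only $\sum_i\varphi_t(z_i)+G_t$, where the sum is over the $t$-th cohort. Each such release must be $(\varepsilon,\delta)$-DP.

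**Definition 2 (Rate).** A family of protocols, indexed by $n\ge3$, $p$ and $\gamma\le1/2$, has *rate* $\nu$ if there is a constant $C$ such that each protocol is $(C\sqrt{\ln n},\frac1{16n})$-LDP and satisfies
$$\mathbb E\,\mathrm{err}(\hat w)\le\Big(\frac{p\ln n}{\gamma}\Big)^{C}n^{-\nu}$$
on every $\gamma$-separable distribution.

This privacy requirement includes pure LDP with constant $\varepsilon$. It also includes local Gaussian noise with a constant total concentrated-DP budget. For constant $\varepsilon$, the dependence $n^{-1/2}$ is optimal, since it is already needed to learn the label of one rare point (Duchi et al., 2013; Joseph et al., 2019).

### 3.3 Fourier Analysis

A function on the Boolean cube expands as $g(x)=\sum_S\hat g(S)x_S$, where $x_S=\prod_{j\in S}x_j$. Norms refer to the uniform measure $U$. We use Parseval's identity and Bonami's inequality (O'Donnell, 2014, Chapter 9): for real $q\ge2$,
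$$\|g\|_q^2\le\sum_S(q-1)^{|S|}\hat g(S)^2.\tag{1}$$

## 4 A General Limit on the Progress of Private Protocols

In this section, we isolate the part of our lower bounds that concerns privacy. Throughout, $K\ge1$, $k=K+1$ and $\delta\le1/(16n)$. We set
$$N=\begin{cases}8e^{3\varepsilon}k^4n&\text{for LDP protocols,}\\ e^{2\varepsilon}n^2&\text{for aggregation protocols,}\end{cases}\qquad q=6+\ln N.$$

### 4.1 Hidden Chains

**Definition 3 (Hidden chain).** Let $v=(v_1,\dots,v_k)$ consist of independent uniform elements of $\{\pm1\}^d$. A *chain* is a family of distributions on records of the form
$$P^v=\frac12\delta_{z^0}+\frac14\Gamma_0+\frac1{4K}\sum_{s=1}^K\Gamma_s,$$
where $z^0$ is fixed, $\Gamma_0$ depends only on $v_1$, and the *link* $\Gamma_s$ depends only on $(v_s,v_{s+1})$. The chain is *$\tau$-hidden* if there are fixed distributions $U_1,\dots,U_K$ such that
$$\mathbb E_v(\Gamma_sf-U_sf)^2\le\tau^2\quad\text{for all }s\ge1\text{ and all fixed }f\text{ with }|f|\le1.$$

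The test $f$ cannot depend on the secrets. A test built from $v_s$ may well reveal $v_{s+1}$.

### 4.2 One Link per Round

**Theorem 1.** *Run a $K$-round $(\varepsilon,\delta)$-LDP or aggregation protocol on a $\tau$-hidden chain, with $\tau\le1/(4\sqrt N)$. Then the law of $(v,\hat w)$ is within total variation distance $1/4$ of a law under which $v_k$ is uniform and independent of $\hat w$.*

*Sketch of proof.* We first modify the users so that their likelihood ratios are bounded. We then compare the execution with a fictitious one, whose round $t$ uses only the first $t-1$ links. In the fictitious execution, the randomizers of round $t$ are independent of $v_t,\dots,v_k$, so they cannot detect the missing links. The proof is in Appendix A. ∎

## 5 Round Complexity of Private Linear Models

We now apply Theorem 1 to two chains, and then give an algorithm.

### 5.1 Classification and Logistic Regression

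**Theorem 2 (Lower bound).** *Assume that $k\le(24\gamma)^{-2/3}$ and $p\ge q/\gamma^2$. For every $K$-round $(\varepsilon,\delta)$-LDP or aggregation protocol, there is a $\gamma$-separable distribution on which*
$$\mathbb E\,\mathrm{err}(\hat w)\ge\frac{N^{-\theta/2}}{2080\,K},\qquad\text{where}\quad\theta=\frac{\ln(12qk)}{\ln\big(q/(\gamma\sqrt k)\big)}<1.$$

*Sketch of proof.* Link $s$ contains rare examples biased in the direction $(-v_s,v_{s+1})$. To classify them correctly, a model correlated with $v_s$ must be almost as correlated with $v_{s+1}$. A unit vector spread over $k$ secrets has correlation about $k^{-1/2}$ with each, and each link may lose a fraction $1/k$ of it. This allows a margin of order $k^{-3/2}$. We hide the rare examples by subtracting their low-degree Fourier part from a uniform background. The link is then much harder to detect than its contribution to the error would suggest. The proof is in Appendix B. ∎

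**Corollary 1 (Rounds needed for a given rate).** *Consider a family of protocols with rate $\nu\in(0,1/2]$, in dimension $p=\lceil3\gamma^{-2}\ln n\rceil$.*

1. *If $\nu=1/2$, there is a constant $C'$ such that $K+1>(24\gamma)^{-2/3}$ whenever $\ln n\ge C'\ln^2(1/\gamma)$.*
2. *Let $0<\beta<2\nu/(1+\nu)$. For every large enough constant $C'$ and all small enough $\gamma$, the protocol with $n=\lceil\gamma^{-C'}\rceil$ users has $K>\gamma^{-\beta}$.*

*The same bounds hold for protocols with the same privacy and with excess risk at most $(pD\ln n)^Cn^{-\nu}$ over the ball of radius $D$. Here $\gamma=1/D$ for the hinge loss $(1-t)_+$, and $\gamma=(\ln n)/D$ for the logistic loss $\ln(1+e^{-t})$.*

In the second item, $n$ and $p$ are polynomial in $1/\gamma$. The number of rounds is thus polynomially large in every parameter of the problem.

**Remark 1 (Scope).** Corollary 1 covers every locally private noisy fixed-point iteration that meets the privacy requirement of Definition 2, whatever its operator and local state. It also covers empirical risk minimization, because the expected uniform gap between empirical and population risks is $O(D/\sqrt n)$.

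### 5.2 Regularized Linear Models

The bound of Theorem 2 decreases polynomially with $n$. Under a public convex constraint, additional users may be of almost no help.

**Theorem 3 (Lower bound with a constraint).** *Let $\ell(t)=(-t)_+$ be the hinge loss with threshold zero. There is a polytope $\mathcal W$ in the unit ball of $\mathbb R^p$, with $p=O(K^3q^8)$, such that every $K$-round $(\varepsilon,\delta)$-LDP or aggregation protocol with output in $\mathcal W$ has expected excess risk*
$$\Omega\big(K^{-4}q^{-10}\big)$$
*on some distribution.*

*Sketch of proof.* The polytope forces each block of the model to be a mixture of candidate secrets. Candidates are encoded with a Reed–Solomon code, so a wrong candidate has almost no effect on the examples that concern the right one. The links are hidden by a function with exponentially small Fourier coefficients. The proof is in Appendix C. ∎

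For constant $\varepsilon$, excess risk $\alpha$ therefore requires $\alpha^{-1/4+o(1)}$ rounds whenever $\ln n=\alpha^{-o(1)}$.

**Remark 2 (Regularizers).** The constraint can be replaced by the convex 1-Lipschitz regularizer $\mathrm{dist}(\cdot,\mathcal W)$. Indeed, projecting onto $\mathcal W$ does not increase the regularized objective.

### 5.3 A Matching Noisy Proximal Iteration

Let $\ell$ be the logistic loss, and let $\mathcal W\subseteq B(0,D)$ be nonempty, closed and convex. Near any point, the proximal step of $F$ can be computed by iterating a contraction. Algorithm 1 evaluates this contraction with noise and accelerates the resulting steps. Hats denote private estimates obtained from fresh users. The inner iteration count $J$ is fixed in Appendix D.

---

**Algorithm 1: Private accelerated proximal iteration**

Set $r=1/8$, $t_0=D^{-2/3}/2$ and $A=1$, and pick $x=u\in\mathcal W$.

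While $A<5D^2/\alpha$:

1. Set $\lambda=2D^{4/3}/A$.
2. In parallel, for each of $\lceil32D\rceil+1$ equally spaced values $t$ from $0$ to $t_0$:
   - Set $y_t=(1-t)x+tu$ and $M=\widehat{\nabla^2F}(y_t)+\lambda I$.
   - Let $\Pi^M$ be the projection onto $\mathcal W\cap B(y_t,r)$ in the norm $\|\cdot\|_M$.
   - Starting from $w=y_t$, repeat the following update $J$ times and call the result $x_t$:
$$w\leftarrow\Pi^M\Big(w-M^{-1}\big(\widehat{\nabla F}(w)+\lambda(w-y_t)\big)\Big).$$
3. Let $t$ be the smallest value with $\|x_t-y_t\|\ge r/2$, or $t_0$ if there is none.
4. Set $A\leftarrow A/(1-t)$, then $u\leftarrow\Pi_{\mathcal W}\big(u-tA\lambda(y_t-x_t)\big)$ and $x\leftarrow x_t$.

Return $x$.

---

**Theorem 4 (Upper bound).** *Let $D\ge1$, $\alpha\in(0,1/2]$ and $\varepsilon\in(0,1]$. Algorithm 1 has an $(\varepsilon,0)$-LDP implementation with expected excess logistic risk at most $2\alpha$. It uses $O(D^{2/3}\ln^2(D/\alpha))$ rounds and $\widetilde O(p^4D^7/(\varepsilon\alpha)^2)$ users, each sending one bit.*

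*Sketch of proof.* The inner iteration is a noisy $1/2$-contraction. Each outer step either multiplies $A$ by $1/(1-t_0)$, or lowers a potential of size $O(D^2)$ by $\Omega(D^{4/3})$. The proof is in Appendix D. ∎

We have not optimized the polynomial factors in the number of users.

**Corollary 2 (Tightness).** *There is a family of protocols with rate $1/2$ that uses $O(\gamma^{-2/3}\ln^{8/3}(n/\gamma))$ rounds. In the setting of Theorem 3, $\widetilde O(\alpha^{-2/3})$ rounds and polynomially many users suffice for excess risk $\alpha$.*

## 6 Conclusion

We have shown that long noisy iterations are unavoidable for locally private linear models. At the optimal dependence on the number of users, the round complexity has exponent $2/3$, both for finding a linear classifier under a margin assumption and for logistic regression. Neither local memory nor unrestricted local computation lowers it.

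Three questions remain open. Our classification bound concerns learners that output a linear classifier, and we prove nothing for arbitrary hypotheses. For slower rates, and in the setting of Theorem 3, our exponents do not match. Finally, our results on secure aggregation assume that each user takes part in only one round.

## A Proof of Theorem 1

We write the proof for discrete messages. In general, ratios of probabilities are replaced by Radon–Nikodym derivatives, with value $+\infty$ on singular parts. For $1\le t\le K$, define
$$P_t=\frac12\delta_{z^0}+\frac14\Gamma_0+\frac1{4K}\Big(\sum_{1\le s<t}\Gamma_s+\sum_{s\ge t}U_s\Big).$$
Then $P_t$ depends only on $v_1,\dots,v_t$, while $P^v-P_t$ depends only on $v_t,\dots,v_k$. By the triangle inequality in $L^2$, every fixed bounded $f$ satisfies
$$\mathbb E_v(P^vf-P_tf)^2\le\tau^2\|f\|_\infty^2/16.\tag{2}$$

### A.1 Locally Private Protocols

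The users have independent private coins. Hence the probability of a partial transcript $h$ on the dataset $(z_1,\dots,z_n)$ factorizes as
$$c(h)\prod_i\rho_i(h\mid z_i).$$
Here $c(h)$ is the contribution of the server. The factor $\rho_i(h\mid z)$ is the probability that user $i$, holding $z$, sends its messages in $h$ when it receives the other messages in $h$. Successive ratios of $\rho_i$ give the law of each reply given the record and the history. We may assume that users sample from these laws, which accounts for their memory. Let
$$\Lambda_i(h,z)=\rho_i(h\mid z)/\rho_i(h\mid z^0).$$

**Step 1: Bounding the likelihood ratios.** Fix a dataset $\mathcal D$, and let $\mathcal D'$ have $z^0$ in place of $z_i$. Let $E_i$ be the event that $\Lambda_i(h,z_i)>2e^\varepsilon$ after some round. Summing over the shortest prefixes at which this happens gives $\Pr_{\mathcal D}(E_i)\ge2e^\varepsilon\Pr_{\mathcal D'}(E_i)$. Privacy then yields $\Pr_{\mathcal D}(E_i)\le\frac12\Pr_{\mathcal D}(E_i)+\delta$, so $\Pr_{\mathcal D}(E_i)\le2\delta$.

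Modify each user as follows. If its next reply would make $\Lambda_i$ exceed $2e^\varepsilon$, it discards that reply. From that round on, it uses the reply laws of $z^0$. The original and modified executions can be coupled to agree until the first switch. Their total variation distance is therefore at most $2n\delta\le1/8$.

The modified $\rho_i(h\mid z)$ is a sum of at most $K+1$ terms: one for each switching round, and one for no switch. Each term is at most $2e^\varepsilon\rho_i(h\mid z^0)$. A user holding $z^0$ never switches. From now on we work with the modified protocol, for which
$$0\le\Lambda_i\le L:=2e^\varepsilon k,\qquad\Lambda_i(h,z^0)=1.$$

**Step 2: A fictitious execution.** Suppose the records are i.i.d. from $P$, and let $h$ be the history just before the replies of round $t$. By the factorization, these replies are independent given $h$. The reply $o$ of user $i$ has probability
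$$\sigma(o)\frac{Z_P(o)}{\bar Z_P},\qquad Z_P(o)=\mathbb E_{z\sim P}\Lambda_i((h,o),z),\qquad\bar Z_P=\mathbb E_{o\sim\sigma}Z_P(o),\tag{3}$$
where $\sigma$ is the law of its reply when it holds $z^0$. Both $P^v$ and $P_t$ put mass at least $1/2$ on $z^0$. For both, $Z_P$ and $\bar Z_P$ therefore lie in $[1/2,L]$.

In the fictitious execution, $v$ is uniform and the server is unchanged, but the replies of round $t$ follow (3) with $P=P_t$. By induction, the history before these replies is independent of $(v_t,\dots,v_k)$. Likewise, the final output is independent of $v_k$.

**Step 3: Comparing the executions.** Write $Z=Z_{P_t}$ and $Z'=Z_{P^v}$. Given $v$ and $h$, the Kullback–Leibler divergence of a fictitious reply from a real one is at most their $\chi^2$ divergence. The latter equals
$$\Big(\frac{\bar Z'}{\bar Z}\Big)^2\mathrm{Var}_{\rm real}\Big(\frac Z{Z'}\Big)\le\frac{\bar Z'}{\bar Z^2}\,\mathbb E_\sigma\frac{(Z-Z')^2}{Z'}\le8L\,\mathbb E_\sigma(Z-Z')^2.$$
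Now draw $h$ from the fictitious execution and $o$ from $\sigma$. The function $\Lambda_i((h,o),\cdot)$ is independent of $(v_t,\dots,v_k)$. By (2), the right-hand side has expectation at most $L^3\tau^2/2$.

By the chain rule, the divergence of the fictitious execution from the real one, jointly with $v$, is at most
$$nKL^3\tau^2/2\le N\tau^2/2\le1/32.$$
Pinsker's inequality bounds their total variation distance by $1/8$. Adding the $1/8$ from Step 1 proves the claim.

### A.2 Aggregation Protocols

In the fictitious execution, cohort $t$ is drawn from $P_t$. The independence properties of Step 2 hold again. The total variation distance between the executions is at most the sum over rounds of the conditional distances, averaged over the fictitious history.

Given $v$ and the history, change the laws of the records in cohort $t$ from $P_t$ to $P^v$, one at a time. Adding the other, independent, summands cannot increase total variation. So each change costs at most the distance between the laws of $\varphi_t(z)+G_t$ under $z\s im P_t$ and under $z\sim P^v$.

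Let $\sigma$ be the law of $\varphi_t(z^0)+G_t$. Let $\Lambda(o,z)$ be the density of $\varphi_t(z)+G_t$ with respect to $\sigma$, reset to zero where it exceeds $2e^\varepsilon$. As in Step 1, this removes mass at most $2\delta$ for each $z$. Each change thus costs at most
$$2\delta+\tfrac12\mathbb E_{o\sim\sigma}\big|(P^v-P_t)\Lambda(o,\cdot)\big|.$$
By (2), its expectation is at most $2\delta+e^\varepsilon\tau/4$. The sum over all $n$ users is at most $1/8+1/16$. ∎

## B Lower Bound for Classification

### B.1 Proof of Theorem 2

Set
$$\zeta=12\gamma k^{3/2}\le\tfrac12,\qquad d=\lceil64qk^2/\zeta^2\rceil,\qquad B=12qk.$$
Then $\zeta^2d\le65qk^2$ and $\theta=\ln B/\ln(B/\zeta)$. Define $\mu>0$ by $(B/\zeta)^\mu=\sqrt N$, and set
$$m=\lfloor\mu\rfloor,\qquad\eta=B^{-\mu}/5=N^{-\theta/2}/5.$$

**Step 1: A hidden distribution on the cube.** Fix $s$, and let $u=(-v_s,v_{s+1})\in\{\pm1\}^{2d}$. The product measure with mean $\zeta u$ has density
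$$\phi(x)=\prod_{j=1}^{2d}(1+\zeta u_jx_j)=\sum_S\zeta^{|S|}u_Sx_S$$
with respect to $U$. Split $\phi=\phi_{\le m}+\phi_{>m}$ by degree, and let
$$\psi=1+\eta\phi_{>m}=(1-\eta\phi_{\le m})+\eta\phi.$$
This function has mean one. We correct it slightly to make it nonnegative and to control its support.

Since $2dq\zeta^2\le B^2$, inequality (1) gives
$$\|\phi_{\le m}\|_q^2\le\sum_{j\le m}\frac{(2dq\zeta^2)^j}{j!}\le eB^{2m}.$$
Hence $\|\eta\phi_{\le m}\|_q\le\sqrt e/5\le1/e$, and so
$$\mathbb E_U\big(|\eta\phi_{\le m}|-1\big)_+\le e^{-q}.\tag{4}$$

Next, let
$$G=\{x:\langle x,(v_s,v_{s+1})\rangle\ge-\zeta d/(4k)\}.$$
Under both $U$ and $\phi U$, this inner product is a sum of $2d$ independent signs with total mean zero. By Hoeffding's inequality, both measures give the complement of $G$ mass at most $\exp(-\zeta^2d/(64k^2))\le e^{-q}$. Define
$$\tilde\psi=\mathbf 1_G\big(\mathrm{clip}_{[0,2]}(1-\eta\phi_{\le m})+\eta\phi\big),\qquad g_s=\tilde\psi/\mathbb E_U\tilde\psi.$$
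By (4), $\|\tilde\psi-\psi\|_1\le(1+2+\eta)e^{-q}\le4e^{-q}$. Thus $g_s$ is a probability density supported on $G$, with
$$\|g_s-\psi\|_1\le8e^{-q},\qquad g_s\ge\tfrac\eta2\,\phi\,\mathbf 1_G.\tag{5}$$

For a fixed $f$ with $|f|\le1$,
$$\mathbb E_U[(\psi-1)f]=\eta\sum_{|S|>m}\zeta^{|S|}\hat f(S)u_S.$$
As $u$ is uniform, Parseval's identity bounds the $L^2$ norm of this quantity by $\eta\zeta^{m+1}\le1/(5\sqrt N)$. Together with (5), this gives
$$\Big(\mathbb E_v\big(\mathbb E_U[(g_s-1)f]\big)^2\Big)^{1/2}\le\frac1{5\sqrt N}+8e^{-q}\le\frac1{4\sqrt N}.\tag{6}$$

**Step 2: The chain.** We work in $\mathbb R\times(\mathbb R^d)^k$, whose dimension is at most $1+65qk^3/\zeta^2\le q/\gamma^2$. Let $e_0$ be the first basis vector. For $x\in\{\pm1\}^d$, let $[x]_s$ be the unit vector equal to $x/\sqrt d$ in block $s$ and zero elsewhere. Put
$$\kappa_0=\frac1{2\sqrt k},\qquad\kappa_1=\frac{\zeta\kappa_0}k=6\gamma.$$
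The chain consists of:

- the fixed record $z^0=e_0$;
- the point mass $\Gamma_0$ at $\frac12([v_1]_1-\kappa_0e_0)$;
- the laws $\Gamma_s$ of $\frac12(\kappa_1e_0+[x']_s+[x'']_{s+1})$, where $(x',x'')$ has density $g_s$.

All records have norm at most one. Define $U_s$ like $\Gamma_s$, but with $(x',x'')$ uniform. By (6), the chain is $1/(4\sqrt N)$-hidden.

**Step 3: Separability.** Consider the unit vector
$$w^*=\frac1{\sqrt2}\Big(e_0+\frac1{\sqrt k}\sum_{s=1}^k[v_s]_s\Big).$$
Its margin is $1/\sqrt2$ on $z^0$ and $\kappa_0/(2\sqrt2)\ge\gamma$ on $\Gamma_0$. By the definition of $G$, its margin on the support of $\Gamma_s$ is at least
$$\frac1{2\sqrt2}\Big(\kappa_1-\frac{\zeta}{4k^{3/2}}\Big)=\frac{3\gamma}{2\sqrt2}\ge\gamma.$$
So every $P^v$ is $\gamma$-separable.

**Step 4: An accurate classifier depends on $v_k$.** Fix $w$, and write $c_0=\langle w,e_0\rangle$ and $c_s=\langle w,[v_s]_s\rangle$. We claim that
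$$c_k\le0\quad\Longrightarrow\quad\mathrm{err}(w)\ge\frac\eta{104K}.\tag{7}$$
If $c_0\le0$ or $c_1\le\kappa_0c_0$, the error is at least $1/4$. Otherwise,
$$\sum_{s=1}^K\big(\kappa_1c_0+\zeta(c_{s+1}-c_s)\big)\le\zeta(\kappa_0c_0-c_1+c_k)<0,$$
so the summand is negative for some $s$. This summand is the mean of $2\langle w,z\rangle$ when $(x',x'')$ is drawn from $\phi U$ in link $s$.

Let $X$ be the deviation of $2\langle w,z\rangle$ from this mean. It is a weighted sum of independent centered signs, each with kurtosis $(1+3\zeta^2)/(1-\zeta^2)\le3$. Hence $\mathbb EX^4\le3(\mathbb EX^2)^2$, and Hölder's inequality gives $\mathbb E|X|\ge\|X\|_2/\sqrt3$. On the other hand,
$$\mathbb E|X|=2\,\mathbb E(-X)_+\le2\|X\|_2\Pr(X\le0)^{1/2}.$$
Therefore $\Pr(X\le0)\ge1/12$, which also holds when $X$ is identically zero.

The misclassified part of $G$ thus has $\phi U$-mass at least $1/12-e^{-q}\ge1/13$. By (5), its mass under $P^v$ is at least $\frac1{4K}\cdot\frac\eta2\cdot\frac1{13}$. This proves (7).

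**Step 5: Conclusion.** If $v_k$ is uniform and independent of $w$, then $c_k\le0$ with probability at least $1/2$. By Theorem 1, this event has probability at least $1/4$ for the actual output $\hat w$. The expected error, averaged over $v$, is at least $\eta/(416K)$. Some value of $v$ attains at least this average. ∎

### B.2 Proof of Corollary 1

In both items we assume that the bound on $K$ fails. We then have $q\le3\ln n$ in the stated range of parameters, so Theorem 2 applies. Constants may depend on $C$.

For the first item, let $H=\ln(\gamma^{-1}\ln n)$. Since $\zeta\le1/2$,
$$1-\theta\ge\frac{\ln2}{\ln(24qk)}=\Omega(1/H).$$
Theorem 2 gives an error of at least
$$n^{-1/2}\exp\Big(\Omega\Big(\frac{\ln n}{H}\Big)-O\big(H+\sqrt{\ln n}\big)\Big).$$
The assumed rate gives an error of at most $n^{-1/2}e^{O(H)}$. These bounds conflict once $\sqrt{\ln n}/H$ exceeds a constant, which holds for large $C'$.

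For the second item, add empty rounds until $K=\lfloor\gamma^{-\beta}\rfloor$, and note that $\beta<2/3$. As $\gamma\to0$, the exponent $\theta/2$ tends to $\nu'=\beta/(2-\beta)$, and $\nu'<\nu$. Theorem 2 gives an error of at least $\gamma^{2+o(1)}n^{-\nu'}$. The assumed rate gives at most $\gamma^{-3C-o(1)}n^{-\nu}$. These bounds conflict when $C'(\nu-\nu')>3C+2$.

Finally, let $P$ be $\gamma$-separable. For the hinge loss with $D=1/\gamma$, we have $\min F=0$ and $\mathrm{err}\le F$. For the logistic loss with $D=(\ln n)/\gamma$, we have $\min F\le1/n$ and $\mathrm{err}\le F/\ln2$. The assumed bounds on excess risk therefore give classifiers with rate $\nu$. ∎

## C Proof of Theorem 3

Let $d$ be the smallest even integer with $d\ge6+\log_2N$, so that $d=O(q)$. Let $Q$ be a prime in $[8Kd^3,16Kd^3]$. We normalize the norms only in the last step.

**Step 1: The polytope.** For $u\in\{\pm1\}^d$, let $I(u)\subset\mathbb F_Q^2$ be the graph of the polynomial $\sum_{j=1}^du_jX^{j-1}$. Then $|I(u)|=Q$, and $|I(u)\cap I(u')|\le d$ for $u\ne u'$. Define
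$$\omega(u)=\mathbf 1_{I(u)}\otimes(1,u\otimes u)\in\mathbb R^{Q^2}\otimes\mathbb R^{1+d^2}.$$
Let $\mathcal W$ be the product of $k$ copies of the convex hull of these vectors. Its ambient dimension is $O(K^3d^8)$, and its points have norm at most $d\sqrt{2kQ}$.

**Step 2: The chain.** Take $z^0=0$. Let $\Gamma_0$ be the point mass at the vector equal to $Q^{-1}(\mathbf 1_{I(v_1)}-\mathbf 1)\otimes(1,0)$ in block 1 and zero elsewhere.

A record of link $s$ is indexed by $(i,i',x)\in\mathbb F_Q^2\times\mathbb F_Q^2\times\{\pm1\}^d$. It equals $e_i\otimes(-1,x\otimes x)$ in block $s$, equals $e_{i'}\otimes(1,0)$ in block $s+1$, and is zero elsewhere. Under $U_s$ the index is uniform. Under $\Gamma_s$ its density is proportional to
$$\psi(i,i',x)=1-\mathbf 1\{i\in I(v_s),\ i'\notin I(v_{s+1})\}\cos\Big(\frac\pi4\langle x,v_s\rangle\Big).$$
All records have norm at most $\sqrt2\,d$.

The cosine is the real part of $2^{-d/2}\prod_j(1+\sqrt{-1}\,x_jv_{s,j})$. Its Fourier coefficients are therefore $a_S(v_s)_S$, for constants $a_S$ with $|a_S|\le2^{-d/2}$. Fix $i$, $i'$ and $f$ with $|f|\le1$. By Parseval's identity, the correlation of the cosine with $f(i,i',\cdot)$ has $L^2$ norm over $v_s$ at most $2^{-d/2}$. Multiplying by the indicator and averaging over $(i,i')$ preserves this bound.

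Also $|\mathbb E_U\psi-1|\le2^{-d/2}$, so normalizing $\psi$ changes it by at most $2^{-d/2}$ in $L^1$. The chain is thus $\tau$-hidden with $\tau=2^{1-d/2}\le1/(4\sqrt N)$.

**Step 3: The minimum risk is zero.** Take $w^*=(\omega(v_1),\dots,\omega(v_k))$. Its margin is zero on $z^0$ and on $\Gamma_0$. On link $s$, its margin is
$$\mathbf 1\{i\in I(v_s)\}\big(\langle x,v_s\rangle^2-1\big)+\mathbf 1\{i'\in I(v_{s+1})\}.$$
This is negative only if $i\in I(v_s)$, $\langle x,v_s\rangle=0$ and $i'\notin I(v_{s+1})$. In that case $\psi=0$.

**Step 4: A good model depends on $v_k$.** For each $w\in\mathcal W$, fix a representation of its blocks as convex combinations $\sum_u\mu_s(u)\omega(u)$, chosen without reference to $v$. Let $c_s=\mu_s(v_s)$. The margin of $w$ on $\Gamma_0$ is at most $c_1+d/Q-1\le c_1-7/8$.

Let $E_s$ be the event that $i\in I(v_s)$, $i'\in I(v_{s+1})$ and $\langle x,v_s\rangle=0$. On this event $\psi=1$. Since $\binom d{d/2}2^{-d}\ge(2d)^{-1/2}$,
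$$\Gamma_s(E_s)\ge\frac1{2Q^2\sqrt{2d}}.$$
Given $E_s$, the indices $i$ and $i'$ are uniform on their respective graphs. Each belongs to the graph of any given wrong candidate with probability at most $d/Q$. Therefore
$$\mathbb E[\langle w,z\rangle\mid E_s]\le-c_s+\frac{d^3}Q+c_{s+1}+\frac dQ\le c_{s+1}-c_s+\frac1{4K}.$$
By Jensen's inequality and telescoping,
$$F(w)\ge\frac1{8KQ^2\sqrt{2d}}\Big[\Big(\frac78-c_1\Big)_++\sum_{s=1}^K\Big(c_s-c_{s+1}-\frac1{4K}\Big)_+\Big]\ge\frac{5/8-c_k}{8KQ^2\sqrt{2d}}.$$

**Step 5: Conclusion.** Scale the records and $\mathcal W$ into the unit ball. This divides the risk by $2d^2\sqrt{kQ}$.

If $v_k$ is uniform and independent of $w$, then $\mathbb Ec_k=2^{-d}$, so $c_k\le1/8$ with probability at least $7/8$. By Theorem 1, this event has probability at least $5/8$ for the actual output. The expected excess risk, averaged over $v$, is therefore
$$\Omega\big(K^{-3/2}Q^{-5/2}d^{-5/2}\big)=\Omega\big(K^{-4}d^{-10}\big).\qquad∎$$

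## D Analysis of Algorithm 1

Set
$$A_*=\frac{5D^2}\alpha,\qquad T=\lceil2500D^{2/3}\rceil+\lceil2D^{2/3}\ln A_*\rceil,\qquad\xi=\frac\alpha{1000D^2T}.$$
We stop the algorithm after at most $T$ outer steps, or earlier if some matrix $M$ is not positive definite. Assume for now that every estimated gradient and symmetric Hessian has error at most $\xi$, in Euclidean and operator norm respectively. Throughout the loop, $400\xi\le\lambda\le2D^{4/3}$.

### D.1 The Inner Iteration

**Lemma 1.** *Let $\bar x_t$ minimize $\Phi=F+\frac\lambda2\|\cdot-y_t\|^2$ over $\mathcal W\cap B(y_t,r)$. For some $J=O(\ln(D/\alpha))$,*
$$\|x_t-\bar x_t\|\le4\xi/\lambda\le r/8,\qquad F(x_t)\le F(\bar x_t)+2\xi.$$

*Proof.* The logistic loss satisfies $|\ell'''|\le\ell''$. So on $B(y_t,r)$, the Hessian of $\Phi$ lies between $e^{-r}$ and $e^r$ times its value at $y_t$. Moreover, $M$ lies between $0.9$ and $1.1$ times that value. It follows that $\frac12M\preceq\nabla^2\Phi\preceq\frac32M$ on the ball, and hence
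$$\|\nabla\Phi(w)-\nabla\Phi(w')-M(w-w')\|_{M^{-1}}\le\tfrac12\|w-w'\|_M.\tag{8}$$
The noiseless update is therefore a $1/2$-contraction in $\|\cdot\|_M$, with fixed point $\bar x_t$.

The noise perturbs each update by at most $\chi=\xi/\sqrt{0.9\lambda}$ in this norm. So the inner iterates satisfy
$$\|w_j-\bar x_t\|_M\le2^{-j}r\|M\|^{1/2}+2\chi.$$
Choose $J=O(\ln(D/\alpha))$ so that this is at most $3\chi$ for $j\ge J-1$. Since $M\succeq0.9\lambda I$, the first claim follows.

For the second claim, use convexity, the optimality condition of the last projection, and (8):
$$\Phi(w_J)-\Phi(\bar x_t)\le\langle\nabla\Phi(w_J),w_J-\bar x_t\rangle\le\big(\tfrac12\|w_J-w_{J-1}\|_M+\chi\big)\|w_J-\bar x_t\|_M\le12\chi^2.$$
Hence $F(x_t)-F(\bar x_t)\le12\chi^2+\lambda r\|x_t-\bar x_t\|\le2\xi$. ∎

### D.2 Proof of Theorem 4

Let $w^*$ minimize $F$ over $\mathcal W$, and define
$$\Psi=A\big(F(x)-F(w^*)\big)+\tfrac12\|u-w^*\|^2.$$
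Since $F$ is 1-Lipschitz, initially $\Psi\le4D^2$. For the selected $t$, write
$$A'=\frac A{1-t}\le2A,\qquad a=tA',\qquad g=\lambda(y_t-\bar x_t).$$

**Step 1: The ball constraint is inactive when $t>0$.** At the preceding grid point, the computed step is shorter than $r/2$. By Lemma 1, the exact step there is shorter than $5r/8$. It is therefore the proximal step of $F$ over all of $\mathcal W$.

Consecutive points $y_t$ are within $r/4$ of each other, and the identity minus a proximal map is nonexpansive. So the proximal step at the selected point is shorter than $7r/8$, and it ends at $\bar x_t$. Consequently,
$$F(\bar x_t)-F(w)\le\langle g,\bar x_t-w\rangle\qquad\text{for all }w\in\mathcal W.\tag{9}$$

**Step 2: The exact update.** Consider the update to $A'$, $\bar x_t$ and $\bar u=\Pi_{\mathcal W}(u-ag)$. Suppose first that $t>0$. Apply (9) at $x$ with weight $A$ and at $w^*$ with weight $a$, and use $A'y_t=Ax+au$. The first term of $\Psi$ then changes by at most
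$$-\frac{A'}\lambda\|g\|^2+a\langle g,u-w^*\rangle.$$
The second term changes by at most $-a\langle g,u-w^*\rangle+a^2\|g\|^2/2$. Since $a^2\lambda\le A'$, the total change is at most
$$-\frac{A'\lambda}2\|\bar x_t-y_t\|^2\le-D^{4/3}\|\bar x_t-y_t\|^2.\tag{10}$$
If $t=0$, then $a=0$ and $y_0=x$. In this case (10) follows from $\Phi(\bar x_0)\le\Phi(x)$.

**Step 3: The effect of noise.** By Lemma 1, the actual update increases the first term of $\Psi$ by at most a further $2A'\xi$. It also moves $\bar u$ by at most $4a\xi$, which adds at most $8Da\xi$ to the second term. The total is at most $6DA'\xi\le D^2/T$ per step. In particular, $\Psi\le5D^2$ throughout.

**Step 4: Counting the steps.** If $t<t_0$, then $\|\bar x_t-y_t\|\ge3r/8$, so the decrease in (10) is at least $D^{4/3}/500$. As $\Psi\ge0$, there are at most $2500D^{2/3}$ such steps. Every other step multiplies $A$ by at least $e^{t_0}$. Hence $A$ reaches $A_*$ within $T$ steps, at which point
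$$F(x)-F(w^*)\le5D^2/A_*=\alpha.$$
The number of rounds is $T(J+1)=O(D^{2/3}\ln^2(D/\alpha))$.

**Step 5: Privacy.** Each entry of a gradient or Hessian is the mean of a function $f(z)\in[-1,1]$. To estimate it, each of a group of fresh users sends a random sign with mean $f(z)\tanh(\varepsilon/2)$. Every user speaks once, so the protocol is $(\varepsilon,0)$-LDP.

There are $O(p^2DTJ)$ entries in total, and accuracy $\xi/p$ on each suffices. By Hoeffding's inequality, $\widetilde O(p^2/(\varepsilon\xi)^2)$ users per entry achieve this for all entries with probability at least $1-\alpha/(2D)$. The total number of users is $\widetilde O(p^4D^7/(\varepsilon\alpha)^2)$. The excess risk never exceeds $2D$, so its expectation is at most $2\alpha$. ∎

### D.3 Proof of Corollary 2

For classification, take $\alpha\le1/e$ and let $\mathcal W$ be the ball of radius $D=\gamma^{-1}\ln(1/\alpha)$. On a $\gamma$-separable distribution, $\min F\le\alpha$. Theorem 4 then gives $\mathbb E\,\mathrm{err}(\hat w)\le3\alpha/\ln2$. With $\varepsilon=1$ and $n$ users, we may take $\alpha=\mathrm{poly}(p,1/\gamma,\ln n)/\sqrt n$. If this value exceeds $1/e$, the required bound on the error is trivial.

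For the hinge loss, note that
$$(-t)_+\le D^{-1}\ln(1+e^{-Dt})\le(-t)_++D^{-1}\ln2.$$
Apply Theorem 4 with accuracy $1/2$ to the set $D\mathcal W$, where $D=2/\alpha$, and divide the output by $D$. The expected excess hinge risk is at most $(1+\ln2)/D\le\alpha$. ∎
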